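# The Exact Over-parameterization Needed for Norm Preservation in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide ReLU networks with He initialization nearly preserve the norms of activations and weight gradients. We ask what width is *necessary* for this when the inputs fill a $d$-dimensional subspace and the weights may be chosen freely. We answer exactly: at any depth, squared norms can be preserved within $1\pm\epsilon$ if and only if the width is at least $d+\lceil d/\lfloor\frac{1+\epsilon}{1-\epsilon}\rfloor\rceil$. Thus $2d$ neurons allow $\epsilon=0$, while $2d-1$ neurons force $\epsilon\ge1/3$ in every dimension. We also determine how much of this distortion later layers can repair, and the minimax error of recovering the input for every architecture. Finally, every layer of width $2d$ that preserves norms within $1\pm\epsilon$ lies within $O(\epsilon)$ of a looks-linear layer in spectral norm, uniformly in $d$. The main tool is Tverberg's theorem, which locates a simplex layer inside every narrow ReLU layer.

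## 1 Introduction

A good initialization lets signals pass through a network in both directions without exploding or vanishing. Arpit & Bengio (2019) express this by two properties, the *activation norm equality* and the *gradient norm equality*. In the notation of section 3, we say that these hold with tolerance $\epsilon$ if, at every layer $l$,

$$(1-\epsilon)\|x\|^2\le\|h^l\|^2\le(1+\epsilon)\|x\|^2,\tag{1}$$

$$(1-\epsilon)\|\delta\|^2\|x\|^2\le\Big\|\frac{\partial\ell}{\partial W^l}\Big\|_F^2\le(1+\epsilon)\|\delta\|^2\|x\|^2.\tag{2}$$

They present the equalities as a benefit of over-parameterization, and they study the first one for all inputs in a $d$-dimensional subspace. Their widths are sufficient conditions for one distribution of weights. This leaves open how much width the equalities themselves require, and what is lost below that width.

We show that both answers depend on one integer. For a first layer of width $n>d$, put

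$$k=\Big\lceil\frac d{n-d}\Big\rceil,\qquad K=\frac{\lfloor (k+2)^2/4\rfloor}{k+1}.\tag{3}$$

The least possible distortion of squared norms is exactly $k$ at the first layer. A second layer can reduce it to exactly $K$, and further layers cannot reduce it again. The least worst-case relative error with which the input can be recovered is exactly $\sqrt{1-1/K}$.

Our lower bounds hold for all weights. They therefore apply to every initialization scheme and at every step of training.

## 2 Relation with Existing Work

He et al. (2015) choose the weight variance so that a ReLU layer preserves squared norms on average, and Hanin & Rolnick (2018) control the fluctuations for a fixed input. Arpit & Bengio (2019) give a width of order $\epsilon^{-2}d\log(d/\epsilon)$ for a Gaussian layer to preserve all norms on a subspace. Xia & Zhou (2025) show that $C(\epsilon)d$ suffices. We optimize over all weights and obtain the exact width.

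The closest lower bound is due to Puthawala et al. (2022). They prove that an injective ReLU layer needs $2d$ neurons, and that at width $2d$ its rows form oppositely directed pairs. These statements do not say how far apart two colliding inputs must be, or whether their norms differ. Theorem 4 gives the sharp quantitative statement at every width. For instance, with $2d-1$ neurons every decoder makes a relative error of at least $1/2$ on some input.

Bruna et al. (2014) and Freeman & Haider (2025) estimate the lower Lipschitz constant of a ReLU layer. Xia & Zhou (2025) prove that its bi-Lipschitz condition number is at least $\sqrt2$. Below width $2d$ the first quantity is always zero and the second always infinite, so neither distinguishes among the layers that we compare.

The matrices $\binom{O}{-O}$ with $O$ orthogonal preserve norms exactly. They come from concatenated ReLUs (Shang et al., 2016) and the looks-linear initialization (Balduzzi et al., 2017; Burkholz & Dubatovka, 2019). Regular simplices serve as examples of ReLU layers in Haider et al. (2023), and their orthogonal sums are studied as positive bases by Hare et al. (2023). We prove that these configurations are optimal for norm preservation and input recovery.

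Our tool is the conic form (Roudneff, 2001) of Tverberg's theorem (Tverberg, 1966). We know of no earlier use of it for these questions.

## 3 Theoretical Results

We identify the input subspace with $\mathbb R^d$ by an orthonormal basis. The network is

$$h^0=x,\qquad a^l=W^lh^{l-1},\qquad h^l=(a^l)_+\in\mathbb R^{n_l},\qquad l=1,\dots,L.$$

Here $v_+=\max(v,0)$, $v_-=(-v)_+$ and $|v|=v_++v_-$, all coordinatewise. Biases are zero, as in Arpit & Bengio (2019).

For a differentiable loss $\ell(h^L,y)$, gradients are computed by backpropagation with the mask $\mathbb 1(a^l>0)$. In particular $\delta=\partial\ell/\partial a^L$ is supported on the active output neurons, and

$$\Big\|\frac{\partial\ell}{\partial W^l}\Big\|_F=\Big\|\frac{\partial\ell}{\partial a^l}\Big\|\,\|h^{l-1}\|.\tag{4}$$

The *distortion* of $h^l$ is the supremum of $\|h^l(x)\|^2/\|x\|^2$ over $x\ne0$, divided by its infimum. It is infinite if the infimum is zero.

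We write $n=n_1$, and call the first layer *degenerate* if $h^1(x)=0$ for some $x\neq0$. In that case all distortions are infinite. Otherwise $W^1$ is injective and its range contains no nonzero nonnegative vector, which forces $n>d$. For $n>d$ we use $k,K$ from (3) and put $r=k+1$. Note that

$$K=\max_{1\le p\le k}\frac{(p+1)(r-p)}r,\tag{5}$$

where the maximum is over integers and is attained at $p=\lfloor r/2\rfloor$.

We treat the forward pass first, then the backward pass, input recovery and uniqueness. Proofs omitted from this section are in the appendix.

### 3.1 Activation Norm Equality

We start from the following known result.

**Lemma 1 (conic Tverberg theorem).** *Let $U:\mathbb R^N\to\mathbb R^m$ be linear, let $r\ge2$, and let $N\ge(r-1)m+1$. There are nonnegative vectors $z_1,\dots,z_r\in\mathbb R^N$ with disjoint supports, not all zero, such that $Uz_1=\dots=Uz_r$.*

Let $H=\{t\in\mathbb R^r:\sum_it_i=0\}$. The map $t\mapsto t_+$ on $H$ is a ReLU layer whose $r$ neurons form a regular simplex. The next lemma finds a copy of it, up to a linear change of the input, inside every nondegenerate layer.

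**Lemma 2.** *If the first layer is nondegenerate, there are an injective linear map $T:H\to\mathbb R^d$ and nonzero nonnegative vectors $z_1,\dots,z_r\in\mathbb R^n$ with disjoint supports such that*

$$h^1(Tt)=\sum_{i=1}^r(t_i)_+\,z_i\qquad\text{for all }t\in H.$$

**Proof.** The range $E$ of $W^1$ is the kernel of a linear map $U:\mathbb R^n\to\mathbb R^m$, where $m=n-d$. By the definition of $k$ we have $d\ge(k-1)m+1$, that is, $n\ge(r-1)m+1$.

Lemma 1 gives vectors $z_i$ whose differences all lie in $E$. If one of them vanished, $E$ would contain a nonzero nonnegative vector. So none vanishes.

For $t\in H$ we have $\sum_it_iz_i\in E$, and we define $T$ by $W^1Tt=\sum_it_iz_i$. Disjointness of the supports gives both injectivity and the formula. $\square$

The optimal layers consist of such simplices. Split the $n$ neurons into $n-d$ nonempty blocks of size at most $r$, which is possible because $n\le r(n-d)$. The vectors that sum to zero on every block form a $d$-dimensional subspace. A *simplex matrix* is any $S\in\mathbb R^{n\times d}$ whose columns are an orthonormal basis of such a subspace.

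**Lemma 3.** *Let $v=Sx$, and let $s_B$ be the sum of $v_+$ over the block $B$. Then*

$$\frac1{k+1}\|x\|^2\le\|v_+\|^2\le\frac k{k+1}\|x\|^2,\tag{6}$$

$$\|x\|^2\le\|v_+\|^2+\sum_Bs_B^2\le K\|x\|^2.\tag{7}$$

These lemmas settle the problem for one layer.

**Theorem 1.** *For $n>d$, the minimum distortion of $h^1$ over all $W^1\in\mathbb R^{n\times d}$ is $k$.*

**Proof.** A simplex matrix has distortion at most $k$ by (6). For any nondegenerate layer, apply Lemma 2 and order the vectors so that $z_1$ is longest. Put $x=T(k,-1,\dots,-1)$. Then

$$\|h^1(x)\|^2=k^2\|z_1\|^2,\qquad\|h^1(-x)\|^2=\sum_{i\ge2}\|z_i\|^2\le k\|z_1\|^2.$$

Since $x$ and $-x$ have the same norm, the distortion is at least $k$. $\square$

The inputs $x$ and $-x$ have different activations, so a later layer could correct their norms. No later layer can separate inputs with the same activation, and Lemma 2 supplies such inputs as well.

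**Lemma 4.** *If the first layer is nondegenerate, there are nonzero inputs $x_1,\dots,x_q$ with nonzero mean $\bar x$ such that*

$$h^1(x_1)=\dots=h^1(x_q)=h^1(\bar x),\qquad\frac1q\sum_j\|x_j\|^2\ge K\|\bar x\|^2.$$

The map $T$ may be badly conditioned. The proof removes its effect by averaging over the symmetries of the simplex.

**Theorem 2.** *For $n>d$ and every $l\ge2$, the distortion of $h^l$ is at least $K$, whatever the later widths and weights. If $n_l\ge n$ for all $l$, one network attains $K$ at every layer $l\ge2$.*

**Proof.** We may assume that the first layer is nondegenerate. In Lemma 4 some $j$ has $\|x_j\|^2\ge K\|\bar x\|^2$, while $h^l(x_j)=h^l(\bar x)$. This proves the lower bound.

For the construction take $W^1=S$. Let $W^2$ be block diagonal, equal to $I+\beta_B\mathbf 1\mathbf 1^\top$ on the block $B$, where $\beta_B>0$ solves $2\beta_B+|B|\beta_B^2=1$. Its entries are nonnegative, so $h^2=W^2h^1$ and

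$$\|h^2\|^2=\|h^1\|^2+\sum_Bs_B^2.$$

Now apply (7). Later layers copy $h^2$, and unused neurons receive zero weights. $\square$

The lower bounds in Theorems 1 and 2 also hold with arbitrary biases. Indeed, as $\tau\to\infty$, the vector $h^l(\tau x)/\tau$ tends to the activation of the same network without biases. Xia & Zhou (2025) use this scaling for one layer.

Lemma 1 also settles the case of nonnegative inputs, such as raw images.

**Proposition 1.** *If inputs range over the nonnegative orthant of $\mathbb R^d$ and all layers have width $n\ge1$, the minimum distortion at every layer is $\lceil d/n\rceil$. Sum pooling attains it.*

### 3.2 Gradient Norm Equality

We can now give the exact width for the two equalities together.

**Theorem 3.** *Let $L\ge1$ and $0\le\epsilon<1$. A network of depth $L$ and uniform width $n$ satisfying (1) and (2) for all inputs, losses and labels exists if and only if*

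$$n\ \ge\ d+\left\lceil\frac d{\lfloor(1+\epsilon)/(1-\epsilon)\rfloor}\right\rceil.\tag{8}$$

*In particular, the minimum width is $2d$ for every $\epsilon<1/3$.*

**Proof.** Condition (8) says that $n>d$ and $k\le(1+\epsilon)/(1-\epsilon)$. By Theorem 1 it is necessary already for (1) at $l=1$.

Conversely, take $W^1=\sqrt2S$ and $W^l=I$ for $l\ge2$. Then $h^l=h^1$ for all $l\geq1$, and (6) gives (1) with tolerance $(k-1)/(k+1)\le\epsilon$. All layers have the same mask and $\delta$ is supported on it. Hence $\partial\ell/\partial a^l=\delta$ for every $l$, and (4) gives (2). $\square$

Giving up the forward equality does not remove the obstruction for gradients. Define the *gradient distortion* at layer $l$ in the same way as distortion, using the ratio $\|\partial\ell/\partial W^l\|_F^2/(\|\delta\|^2\|x\|^2)$ over all pairs $(x,y)$ with $\delta\ne0$.

**Proposition 2.** *Let $n>d$. If every $x\ne0$ has a label with $\delta\neq0$, the gradient distortion is at least $K$ at every layer $l\ge2$. The network of Theorem 2 has gradient distortion at most $K$ at every layer $l\ge3$.*

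For He initialization, Arpit & Bengio (2019) observe that the two equalities favor uniform widths. With free weights, the first layer plays a different role from the others.

**Proposition 3.** *Widths $n_1,\dots,n_L$ admit weights satisfying (1) and (2) with $\epsilon=0$, for all inputs, losses and labels, if and only if $n_1\ge2d$ and $n_l\ge d$ for all $l$.*

### 3.3 Recovery of the Input

Norm preservation is a proxy for the flow of information through the network. A direct measure is the minimax relative error

$$\eta=\inf_{W^1,\dots,W^L}\ \inf_\psi\ \sup_{x\ne0}\frac{\|\psi(h^L(x))-x\|}{\|x\|},$$

where $\psi$ ranges over all maps $\mathbb R^{n_L}\to\mathbb R^d$. We determine it for every architecture.

**Theorem 4.** *If $n_l\le d$ for some $l\geq1$, then $\eta=1$. Otherwise $\eta=\sqrt{1-1/K}$, and this value is attained.*

### 3.4 Uniqueness and Stability

The optimal distortion is a staircase function of $n/d$. At the narrow end of each step, the optimal layer is unique up to symmetries.

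**Theorem 5.** *Suppose that $n>d$ and $n-d$ divides $d$. Then every first-layer matrix of distortion $k$ is a positive multiple of a simplex matrix whose blocks all have size $k+1$.*

For $n=2d$ these are the looks-linear layers, up to scale and the order of the rows. Our last result makes this case stable, with no dependence on the dimension.

**Theorem 6.** *There is an absolute constant $C$ with the following property. If $W^1\in\mathbb R^{2d\times d}$ satisfies (1) at $l=1$ for all $x$, with $\epsilon<1$, then after permuting its rows,*

$$\Big\|W^1-\binom{O}{-O}\Big\|_{\mathrm{op}}\le C\epsilon$$

*for some orthogonal matrix $O$.*

The linear rate is optimal, since a matrix at distance $\rho\le1$ from a looks-linear one has tolerance at most $3\rho$. The proof applies Lemma 1 with one neuron removed to show that all neurons have nearly equal length. It then finds an almost opposite partner for each neuron, and passes from these pairs to the spectral norm using random signs.

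## 4 Verification on Examples

The statements are exact, so we report no experiments. The first steps of the staircase are as follows.

| First-layer width | Distortion of $h^1$ | Distortion of $h^l$, $l\ge2$ | Least tolerance | Recovery error |
|---|---|---|---|---|
| $n\ge2d$ | $1$ | $1$ | $0$ | $0$ |
| $3d/2\le n<2d$ | $2$ | $4/3$ | $1/3$ | $1/2$ |
| $4d/3\le n<3d/2$ | $3$ | $3/2$ | $1/2$ | $1/\sqrt3$ |
| $5d/4\le n<4d/3$ | $4$ | $9/5$ | $3/5$ | $2/3$ |

For example, a layer from $\mathbb R^{784}$ to $\mathbb R^{1024}$ falls in the last row.

The second row can be checked by hand on the simplex layer with $d=2$ and $n=3$. The pre-activations $\pm(2,-1,-1)$ have equal norms, but their activations have squared norms $4$ and $2$. The pre-activations $(1,-1,0)$, $(1,0,-1)$ and $(1,-\frac12,-\frac12)$ share one activation and have squared norms $2$, $2$ and $\frac32$. The first two are at distance $\sqrt2$, so any common estimate misses one of them by at least half its norm.

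## 5 Conclusion

We determined the exact width at which the activation and gradient norm equalities can hold on a subspace, and the exact loss below it. Over-parameterization by a factor of two is necessary for any tolerance below $1/3$. At that width, a small tolerance forces a nearly looks-linear first layer.

These are worst-case statements over all inputs, and a small dataset can need far fewer neurons. We have not determined the optimal distortion when later layers are narrower than the first, nor a stable form of Theorem 5 for $k\ge2$.

## Appendix A: Proofs

### A.1 Proofs for the Forward Pass

**Proof of Lemma 1.** We recall the argument of Sarkaria (1992) and Bárány & Onn (1997). It uses the colorful Carathéodory theorem (Bárány, 1982): given at least $D+1$ sets in $\mathbb R^D$, each with $0$ in its convex hull, one can choose a point from each set so that $0$ is in the convex hull of the chosen points.

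Choose $u_1,\dots,u_r\in\mathbb R^{r-1}$ whose only linear relation, up to scale, is $\sum_iu_i=0$. For each $j\le N$, the set $\{u_i\otimes Ue_j:i\le r\}\subset\mathbb R^{(r-1)m}$ has $0$ in its convex hull. So there are indices $i(j)$ and convex weights $\lambda_j$ with

$$\sum_j\lambda_j\,u_{i(j)}\otimes Ue_j=0.$$

Put $z_i=\sum_{j:\,i(j)=i}\lambda_je_j$. Then $\sum_iu_i\otimes Uz_i=0$, which forces all the $Uz_i$ to be equal. $\square$

**Proof of Lemma 3.** Since $\|x\|=\|v\|$ and all terms add over blocks, we may assume that $v$ is nonzero and supported on one block. Suppose it has $p$ positive entries. Then $1\le p\le k$, and it has at most $r-p$ negative entries. With $s=\|v_+\|_1=\|v_-\|_1$,

$$\frac{s^2}p\le\|v_+\|^2\le s^2,\qquad\frac{s^2}{r-p}\le\|v_-\|^2\le s^2.$$

Each of $\|v_+\|^2$ and $\|v_-\|^2$ is therefore at most $k$ times the other, which is (6). Moreover,

$$1\le\frac{\|v_+\|^2+s^2}{\|v\|^2}\le\frac{\|v_+\|^2+s^2}{\|v_+\|^2+s^2/(r-p)}\le\frac{1/p+1}{1/p+1/(r-p)}=\frac{(p+1)(r-p)}r.$$

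The third inequality holds because the fraction on its left is nonincreasing in $\|v_+\|^2$. Now (5) gives (7). $\square$

**Proof of Lemma 4.** Take $T$ from Lemma 2. For $t\in H$, average $(\pi t)(\pi t)^\top$ over all coordinate permutations $\pi$. The result commutes with permutations, annihilates $\mathbf 1$ and has trace $\|t\|^2$. So it is $\|t\|^2/k$ times the projection onto $H$. Hence

$$\mathbb E_\pi\|T\pi t\|^2=c\|t\|^2,\tag{9}$$

with $c$ independent of $t$.

Let $p=\lfloor r/2\rfloor$ and $q=r-p$. For a $p$-element set $A\subset\{1,\dots,r\}$ and $j\notin A$, define

$$t^{A,j}=\mathbf 1_A-pe_j,\qquad t^A=\frac1q\sum_{j\notin A}t^{A,j}=\mathbf 1_A-\frac pq\mathbf 1_{A^c}.$$

These vectors lie in $H$ and have positive part $\mathbf 1_A$. For fixed $A$, their images under $T$ are therefore nonzero and have the same activation.

We have $\|t^{A,j}\|^2=p(p+1)$ and $\|t^A\|^2=pr/q$. By (5) the ratio is $K$. For uniformly random $A$, equation (9) gives

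$$\mathbb E_A\Big[\frac1q\sum_{j\notin A}\|Tt^{A,j}\|^2-K\|Tt^A\|^2\Big]=0.$$

Choose $A$ for which the bracket is nonnegative, and take the inputs $Tt^{A,j}$. $\square$

**Proof of Proposition 1.** Let $b=\lceil d/n\rceil$. Split the input coordinates into at most $n$ groups of size at most $b$, and let each neuron sum one group. For $x\ge0$ this gives $\|x\|^2\le\|h^1\|^2\le b\|x\|^2$. Later layers copy $h^1$.

For the lower bound we may assume $b\ge2$. Since $d\ge(b-1)n+1$, Lemma 1 with $U=W^1$ gives disjointly supported inputs $z_1,\dots,z_b\ge0$ with equal pre-activations. Their mean $\bar z$ is nonzero and has the same pre-activation. Finally, $\|\bar z\|^2=b^{-2}\sum_i\|z_i\|^2\le b^{-1}\max_i\|z_i\|^2$. $\square$

### A.2 Proofs for the Backward Pass

**Proof of Proposition 2.** If $h^1(x)=0$, then $\delta=0$ for every label. So the hypothesis makes the first layer nondegenerate. Lemma 4 gives inputs $x_j$ and $\bar x$ with the same first activation and $\|x_j\|^2\ge K\|\bar x\|^2$. Give both the same label, chosen so that $\delta\neq0$. For $l\ge2$, both $\delta$ and $\partial\ell/\partial W^l$ depend on the input only through $h^1$. The two ratios therefore differ by a factor of at least $K$, or are both zero. In either case the lower bound follows.

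In the network of Theorem 2, every layer $l\ge3$ copies $h^2$. Hence $\|\partial\ell/\partial a^l\|=\|\delta\|$ and $\|h^{l-1}\|=\|h^2\|$. The upper bound follows from (4) and (7). $\square$

**Proof of Proposition 3.** Theorem 1 forces $n_1\ge2d$. On some nonempty open set $h^l(x)=Mx$ for a fixed matrix $M$. The identity $\|Mx\|^2=\|x\|^2$ on that set gives $M^\top M=I$, so $n_l\ge d$.

Conversely, take $W^1=\binom{I}{-I}$, $W^2=(I\ \ I)$ and identity matrices afterwards, padded with zeros. Then $h^1=(x_+,x_-)$ and $h^l=|x|$ for $l\ge2$, which gives (1). If $L\ge2$, then $\delta$ is supported where $x_i\ne0$ and passes unchanged to layer 2. The transpose of $W^2$ makes two copies of each coordinate, and the first mask keeps exactly one. Thus $\|\partial\ell/\partial a^l\|=\|\delta\|$ for all $l$, which is also true when $L=1$. Now (4) gives (2). $\square$

### A.3 Proof for Input Recovery

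**Proof of Theorem 4.** The decoder $\psi=0$ has error $1$. If $h^l(x)=0$ for some $l$ and some $x\ne0$, then all inputs $\tau x$ with $\tau>0$ receive the same estimate. Letting $\tau\to\infty$ shows that the error is at least $1$. In the lower bounds we may exclude this case.

*A layer of width at most $d$.* The map $u\mapsto h^l(u)/\|h^l(u)\|_1$ is continuous from the sphere $\mathbb S^{d-1}$ to an affine space of dimension at most $d-1$. By the Borsuk–Ulam theorem it takes the same value at some pair $\pm u$. By homogeneity, $h^l(u)=h^l(-\lambda u)$ for some $\lambda>0$. The common estimate has nonpositive inner product with one of $u$ and $-\lambda u$, and its relative error on that input is at least $1$.

*Lower bound for $n>d$.* The inputs of Lemma 4 share an estimate $w$, and

$$\frac1q\sum_j\|x_j-w\|^2\ge\frac1q\sum_j\|x_j\|^2-\|\bar x\|^2\ge\Big(1-\frac1K\Big)\frac1q\sum_j\|x_j\|^2.$$

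So some $x_j$ has squared relative error at least $1-1/K$.

*Decoding the first layer.* Take $W^1=S$ and write $v=Sx$. On each block, keep the positive entries of $v$ and spread $-s_B$ evenly over the other coordinates. The resulting vector $\hat v$ depends only on $h^1$. It sums to zero on each block, so $\hat v=S\hat x$ for some $\hat x$.

On each block, $v-\hat v$ sums to zero and is supported on a set where $\hat v$ is constant. Hence $v-\hat v\perp\hat v$. Since $\hat v_+=v_+$, applying (7) to both $x$ and $\hat x$ gives $\|x\|^2\le K\|\hat x\|^2$. Therefore

$$\|x-\hat x\|^2=\|x\|^2-\|\hat x\|^2\le(1-1/K)\|x\|^2.$$

*Passing through width $d+1$.* Let $s=\mathbf 1^\top h^1$, and let the second pre-activation be $(S^\top h^1+s\mathbf 1,\ s)\in\mathbb R^{d+1}$. It is linear in $h^1$. It is nonnegative because $\|S^\top h^1\|_\infty\le\|h^1\|\le s$. So $h^2$ determines $SS^\top h^1$, which is $h^1$ with its block means subtracted. Every block of $h^1$ has minimum zero, so this determines $h^1$. Later layers copy $h^2$. $\square$

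### A.4 Proofs for Uniqueness and Stability

In both proofs we write $W=W^1$, and $P$ is the orthogonal projection onto the range $E$ of $W$. The vector $Pe_j$ has $j$th entry $P_{jj}$ and squared norm $P_{jj}$.

**Proof of Theorem 5.** Here $d/n=k/r$. By assumption, some $\lambda>0$ satisfies

$$\|(Wx)_+\|^2\le k\lambda\|x\|^2\le k\|(Wx)_-\|^2\qquad\text{for all }x.\tag{10}$$

Thus $\|v_+\|^2\le\frac kr\|v\|^2$ on $E$. In particular,

$$P_{jj}^2\le\|(Pe_j)_+\|^2\le\tfrac krP_{jj},$$

so $P_{jj}\le k/r$. Since $\sum_jP_{jj}=d=nk/r$, equality holds throughout. Hence $(Pe_j)_+=\frac kre_j$ for every $j$.

It follows that $I-P$ is a projection with nonnegative entries and constant diagonal $1/r$. By the Perron–Frobenius theorem, the eigenvalue $1$ of each irreducible diagonal block is simple and has a positive eigenvector. Each block therefore has rank one, equals $\mathbf 1\mathbf 1^\top/r$, and has size $r$. So $E$ consists of the vectors that sum to zero on each block.

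It remains to show that $W$ is a multiple of an isometry. Define $x_j$ by $Wx_j=Pe_j$. Both inequalities in (10) are equalities at $x_j$. The nonnegative differentiable function $k\lambda\|x\|^2-\|(Wx)_+\|^2$ therefore has zero gradient there:

$$k\lambda x_j=W^\top(Pe_j)_+=\tfrac krW^\top e_j=\tfrac krW^\top Wx_j.$$

The $x_j$ span $\mathbb R^d$, so $W^\top W=r\lambda I$. $\square$

**Proof of Theorem 6.** All implied constants are absolute, and all matrix norms are spectral. Adding (1) at $x$ and $-x$ gives $\|W^\top W-2I\|\le2\epsilon$, so $W$ is injective and $\|W\|\le2$. By enlarging $C$, we may assume that $\epsilon$ is below a small absolute constant.

Comparing (1) at $x$ and $-x$ gives

$$\tfrac{1-\epsilon}2\|v\|^2\le\|v_\pm\|^2\le\tfrac{1+\epsilon}2\|v\|^2\qquad(v\in E).\tag{11}$$

For $z\ge0$ we have $\|Pz\|^2=\langle Pz,z\rangle\le\|(Pz)_+\|\|z\|$. Hence

$$\|Pz\|^2\le\tfrac{1+\epsilon}2\|z\|^2\qquad(z\ge0).\tag{12}$$

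For $v\in E$ we have $P|v|=2Pv_+-v$. By (12) and then (11),

$$\big\|P|v|\big\|^2=4\|Pv_+\|^2-4\|v_+\|^2+\|v\|^2\le\|v\|^2-2(1-\epsilon)\|v_+\|^2\le2\epsilon\|v\|^2.\tag{13}$$

*Step 1: the diagonal of $P$.* Fix $j$. By (12), $e_j\notin E$, so $E+\mathbb Re_j$ has codimension $d-1$. Apply Lemma 1 with three parts to the quotient map by this subspace, restricted to the $2d-1$ coordinates other than $j$. We obtain disjointly supported $z_1,z_2,z_3\ge0$, not all zero, which vanish at $j$ and whose differences lie in $E+\mathbb Re_j$.

Suppose all three are nonzero. Then $V=\operatorname{span}(z_1,z_2,z_3,e_j)$ meets $E$ in dimension at least two. The sum of $\|Pf\|^2$ over any orthonormal basis of $V$ is therefore at least $2$. Take the basis formed by $e_j$ and the normalized $z_i$. By (12), $P_{jj}\ge2-\frac32(1+\epsilon)$.

If one of the three vanishes, choose a nonzero $z_i$. Then $\operatorname{span}(z_i,e_j)$ meets $E$ nontrivially, and the same argument gives $P_{jj}\ge1-\frac12(1+\epsilon)$. In both cases, using (12) for the upper bound,

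$$\tfrac{1-3\epsilon}2\le P_{jj}\le\tfrac{1+\epsilon}2.\tag{14}$$

*Step 2: pairing the neurons.* Write $Pe_j=P_{jj}e_j+b-c$, where $b,c\ge0$ have disjoint supports and vanish at $j$. By (11) and (14),

$$\|b\|^2\le P_{jj}\big(\tfrac{1+\epsilon}2-P_{jj}\big)\le2\epsilon,\qquad\|c\|^2\ge\tfrac{1-\epsilon}2P_{jj}\ge\tfrac18.$$

For $v\in E$ with $v_j=0$, inequality (13) gives

$$\langle c,|v|\rangle=\langle b,|v|\rangle-(P|v|)_j\le\sqrt{8\epsilon}\,\|v\|.$$

The projection onto these vectors is $P'=P-Pe_je_j^\top P/P_{jj}$. For a sign vector $\xi$, take $v=P'(\xi\odot c)$, where $\odot$ is the coordinatewise product. Then $\|v\|^2=\langle\xi\odot c,v\rangle\le\langle c,|v|\rangle$, so $\|v\|^2\le8\epsilon$. Averaging over $\xi$ gives

$$\sum_ic_i^2P'_{ii}\le8\epsilon.$$

Some $i$ with $c_i>0$ therefore satisfies $0\le P_{ii}-P_{ij}^2/P_{jj}\le64\epsilon$. Since $P_{ij}=-c_i<0$, (14) yields $P_{ij}=-\frac12+O(\epsilon)$.

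We also have $\sum_{i\ne j}P_{ij}^2=P_{jj}-P_{jj}^2\le\frac14$. So each column of $P$ has exactly one entry below $-2/5$. As $P$ is symmetric, these entries define a perfect matching of the neurons. Reorder the rows so that $j$ is matched with $j+d$ for $j\le d$.

*Step 3: a spectral bound of order $\sqrt\epsilon$.* Put $F=\frac1{\sqrt2}\binom II$ and $G=\frac1{\sqrt2}\binom I{-I}$. Steps 1 and 2 give $\|(I-P)Ge_j\|^2=O(\epsilon)$ for every $j\le d$. Fix $u\ge0$ in $\mathbb R^d$. Averaging over signs, we find $\xi$ with

$$\|(I-P)G(\xi\odot u)\|^2=O(\epsilon)\|u\|^2.$$

Let $v=PG(\xi\odot u)$. Since $|G(\xi\odot u)|=Fu$, the vector $|v|$ is within $O(\sqrt\epsilon)\|u\|$ of $Fu$. By (13), $\|PFu\|=O(\sqrt\epsilon)\|u\|$. Splitting an arbitrary vector into its positive and negative parts gives $\|PF\|=O(\sqrt\epsilon)$.

Write $W=\binom{M+\Delta}{-M+\Delta}$. Then $\sqrt2\Delta=F^\top W=F^\top PW$, so $\|\Delta\|=O(\sqrt\epsilon)$. From $W^\top W=2M^\top M+2\Delta^\top\Delta$ we get $\|M^\top M-I\|=O(\epsilon)$. By polar decomposition, $M$ is within $O(\epsilon)$ of an orthogonal matrix. It remains to show that $\|\Delta\|=O(\epsilon)$.

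*Step 4: the linear rate.* Change the input basis so that this orthogonal matrix is $I$, and then replace $M$ by $I$. This preserves $\|\Delta\|$ and keeps the tolerance $O(\epsilon)$. The scalar inequality $|(s+t)_+^2-s_+^2-2s_+t|\le t^2$ gives

$$\|(Wx)_+\|^2=\|x\|^2+2\langle|x|,\Delta x\rangle+O(\epsilon)\|x\|^2.$$

Hence $\langle\Delta^\top|x|,x\rangle\le C_1\epsilon\|x\|^2$ for an absolute constant $C_1$. Fix $|x|=u$ and maximize over the signs of $x$ to obtain

$$\langle|\Delta^\top u|,u\rangle\le C_1\epsilon\|u\|^2\qquad(u\ge0).$$

For nonnegative unit vectors $u$ and $u'$, the coordinatewise triangle inequality now gives

$$\langle|\Delta^\top u|,u'\rangle\le\langle|\Delta^\top(u+u')|,u+u'\rangle+\langle|\Delta^\top u'|,u'\rangle\le5C_1\epsilon.$$

Maximizing over $u'$ yields $\|\Delta^\top u\|\le5C_1\epsilon$. Splitting into positive and negative parts once more gives $\|\Delta\|\le10C_1\epsilon$. $\square$
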